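# Linear Programs of Polylogarithmic Size for Leontief-Type Continuous Linear Programs with Fixed Matrices and Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—The recurrence method replaces a simple continuous linear program by a finite program with $2^n$ variables and an error of order $2^{-n}$. We prove that, for analytic data and a positive right-hand side, $n^{O(1)}$ variables suffice for this accuracy. The constraint matrix is still independent of the data, which enter affinely through their samples. The result covers every fixed multi-sector model with constant nonnegative matrices in which each activity occupies one resource. For $C^k$ data, $N(\log N)^{O(1)}$ variables give an error of order $N^{-k}$. By contrast, every fixed linear space of trial solutions needs dimension at least of order $2^{n/2}$. The small programs have real coefficients, their existence is proved by a probabilistic argument, and the exponents depend on the model.

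**Keywords**—Continuous linear program; Leontief model; Extended formulation; Error bound

## 1. INTRODUCTION

Let $T>0$, and let $\beta$ and $\gamma$ be constant $m\times\nu$ matrices. This paper is concerned with the continuous linear program

$$(CP):\quad \text{maximize }\int_0^T f(t)^{\mathrm T}x(t)\,dt\quad\text{subject to }\ \beta x(t)-\int_0^t\gamma x(s)\,ds\le g(t),\quad x\in L_+^\infty[0,T]^\nu .$$

We say that $(CP)$ is of *Leontief type* if both matrices are nonnegative and each column of $\beta$ has exactly one positive entry. Each activity then occupies one resource, possibly in competition with other activities, and may add to all resources. This is a continuous-time form of the model with substitution of [Dantzig (1955)]. The case $m=\nu=1$ is the simple continuous linear program $(SP)$.

Continuous linear programs go back to [Bellman (1957)], and their duality theory to [Tyndall (1965), Levinson (1966)]. The usual computational approach replaces them by finite linear programs; see [Buie and Abrham (1973), Wen et al. (2009)]. In the method of [Wen (2009)] for $(SP)$, the constraint matrix is fixed in advance, and the objective and right-hand side consist of samples of $f$ and $g$. With $2^n$ variables, its error is $O(2^{-n})$ for Lipschitz data. Polynomial trial functions were studied by [Bampou and Kuhn (2012)]. However, Example 1 below shows that no fixed space of trial functions avoids exponential growth in $n$.

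We ask whether this growth is forced on every finite program into which the data enter affinely. It is not. For fixed matrices of Leontief type, and $g$ bounded above and away from zero, we prove the following.

1. For polynomial data of degree $d$, one linear program with $(d+n)^{O(1)}$ variables describes the moments of the feasible solutions to within $2^{-n}$, simultaneously for all $f$ and $g$ (Theorem 2).
2. Consequently, accuracy $2^{-n}$ requires only $n^{O(1)}$ variables for analytic data. For $C^k$ data, convergence of order $k$ is attained up to logarithms (Theorem 3).

These are statements about extended formulations, and fast optimization algorithms do not in general imply such statements [Rothvoss (2017)]. The closest earlier results are the logarithmic-size approximation of the second-order cone by [Ben-Tal and Nemirovski (2001)] and the formulation of size $O(\log N)^{\lfloor d/2\rfloor}$ for $N$ equally spaced points on the moment curve by [Bogomolov et al. (2015)]. Both rest on folding by reflections. Here the size must be polynomial in the degree. Moreover, the reduced costs are not analytic, because a switch in one sector feeds back into the others.

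We borrow three general ideas: the passage from nonnegative factorizations to linear programs [Yannakakis (1991)], the standard fingerprinting of integers by residues, and the sampling argument of [Newman (1991)].

Section 2 studies the dual solution. Section 3 proves a factorization theorem, and Section 4 applies it to $(CP)$.

We write $V(P)$ for the optimal value of a problem $(P)$. The symbols $\|\cdot\|_I$ and $\operatorname{osc}_I$ denote the supremum norm and the oscillation on $I$, and the subscript is omitted for the whole horizon. For vectors, $|\cdot|$ is the sum norm.

## 2. PRELIMINARY RESULTS

The following assumption holds throughout.

**Assumption 1.**

(1) $(CP)$ is of Leontief type.

(2) $f$ and $g$ are bounded and measurable, and $1/M\le g_i\le M$ for a fixed $M$.

We rescale time, the activities and $g$, and add to each row a slack activity whose column in $\gamma$ is zero. Thus we may suppose that $T=1$, that $g_i\ge1$, that $\beta$ is a zero-one matrix, and that the constraints are

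$$\beta x(t)=y(t):=g(t)+\int_0^t\gamma x(s)\,ds,\qquad x\ge0. \tag{1}$$

The number of activities is still called $\nu$, and $i(j)$ is the row of activity $j$. The positive constants $C$ and $c$ may change from line to line. They depend only on $m$, $\nu$ and upper bounds for $\gamma$ and $g$ in (1). Gronwall's inequality gives $1\le y_i\le C$.

The continuous form of the dual recurrence is the Lipschitz differential equation

$$W(1)=0,\qquad -W'=w,\qquad w_i=\max_{i(j)=i}\,(f+\gamma^{\mathrm T}W)_j .$$

Its solution does not depend on $g$. The reduced costs are $r=\beta^{\mathrm T}w-f-\gamma^{\mathrm T}W\ge0$, and $\|w\|,\|r\|\le C\|f\|$.

**Lemma 1.** We have $V(CP)=\int_0^1g^{\mathrm T}w$, and every feasible $x$ satisfies

$$\int_0^1g^{\mathrm T}w-\int_0^1f^{\mathrm T}x=\int_0^1r^{\mathrm T}x. \tag{2}$$

**Proof.** Fubini's theorem gives (2), whose right side is nonnegative. In each row choose, measurably in $t$, an activity with $r_j(t)=0$, and assign all of $y_i(t)$ to it. Then (1) becomes a linear Volterra equation with a nonnegative solution, for which (2) vanishes. ∎

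Until the end of Lemma 5 we also make the following assumption.

**Assumption 2.** The components of $f$ and $g$ are polynomials of degree at most $d$, and $\|f\|\le1$. Here $d,n\ge1$, and we put $\varepsilon=2^{-n}$.

A *policy* $\sigma$ selects one activity $\sigma(i)$ in each row. Let $\Pi_\sigma$ be the corresponding $\nu\times m$ zero-one matrix, so that $\beta\Pi_\sigma=I$. Put

$$e_\sigma=\Pi_\sigma^{\mathrm T}r,\qquad G_\sigma=-\Pi_\sigma^{\mathrm T}\gamma^{\mathrm T},\qquad H_\sigma=\gamma(I-\Pi_\sigma\beta).$$

Then

$$W'=G_\sigma W-\Pi_\sigma^{\mathrm T}f-e_\sigma,\qquad r-\beta^{\mathrm T}e_\sigma=-(I-\Pi_\sigma\beta)^{\mathrm T}f-H_\sigma^{\mathrm T}W. \tag{3}$$

For a pair $(\sigma,j)$, let $\ell_0=r_j-r_{\sigma(i(j))}$. By (3), $\ell_0$ is a polynomial plus $u^{\mathrm T}W$ for a constant vector $u$. Differentiate repeatedly by (3), each time omitting the term containing $e_\sigma$. This produces functions $\ell_1,\dots,\ell_{m+1}$, where $\ell_k$ is a polynomial plus $u^{\mathrm T}G_\sigma^kW$. By construction and the Cayley–Hamilton theorem,

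$$|\ell_k'-\ell_{k+1}|\le C|e_\sigma|\quad(0\le k\le m),\qquad \ell_{m+1}=P_{\sigma,j}+\sum_{k=1}^m c_k\ell_k, \tag{4}$$

where $|c_k|\le C$ and $P_{\sigma,j}$ is a polynomial of degree at most $d$. Markov's inequality bounds $\|\ell_k\|$, $\|\ell_k'\|$ and $\|P_{\sigma,j}\|$ by $Cd^C$.

Write $\partial=d/dt$, and let $\mathcal U$ be the real solution space of

$$\partial^{d+1}\prod_\sigma\det(\partial I-G_\sigma)\det(\partial I+G_\sigma)\,\varphi=0 .$$

It has dimension $D\le Cd$. It contains the components of all solutions of linear systems with matrix $G_\sigma$ or $-G_\sigma^{\mathrm T}$ and polynomial forcing of degree at most $d$.

A nonzero $\varphi\in\mathcal U$ has at most $CD^2$ zeros in $[0,1]$. Indeed, $D$ zeros in an interval $I$ give $\|\varphi^{(D-k)}\|_I\le|I|^k\|\varphi^{(D)}\|_I$ by Rolle's theorem. The coefficient of $\varphi^{(D-k)}$ in the equation has modulus at most $(CD)^k$, so $|I|\ge c/D$.

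The next proof counts switches up to resolution $\varepsilon$. For bounds on the exact number of switches of a fixed piecewise analytic system, see [Sussmann (1982)].

**Lemma 2.** For every $(\sigma,j)$ and $0\le k\le m+1$,

$$\int_0^1\frac{|\ell_k'|}{|\ell_k|+\varepsilon}\,dt\le(d+n)^C .$$

**Proof.** Call an interval *final* if its length is at most $\varepsilon$, or if $e_{\sigma'}$ vanishes on it for some policy $\sigma'$. An interval of the first kind contributes at most $\|\ell_k'\|$ to the integral. On one of the second kind, $\ell_k$ agrees with a member of $\mathcal U$. Hence $|\ell_k|$ has at most $CD^2$ monotone pieces there, each contributing at most $\log(1+\|\ell_k\|/\varepsilon)$. It therefore suffices to divide $[0,1]$ into $(d+n)^C$ final intervals.

Call $I$ *$\rho$-fine* if $|I|\le\rho$ and all complex roots of the nonzero polynomials $P_{\sigma,j}$ are at distance at least $d|I|/\rho$ from $I$. In that case $\operatorname{osc}_IP_{\sigma,j}\le\rho\|P_{\sigma,j}\|_I$. Fix a small constant $\rho_0$. After removing intervals of length $\varepsilon$ centered at the real parts of the roots, we can divide the rest into $Cd^2n$ intervals that are $\rho_0$-fine.

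Let $I$ be closed, $\rho$-fine with $\rho\le\rho_0$, and not final. Let $O(I)$ be the set of activities whose reduced cost vanishes somewhere on $I$. Choose a policy $\sigma$ within $O(I)$. Then choose $j\in O(I)$ maximizing $Y=\|\ell_0\|_I$, where $\ell_0$ belongs to $(\sigma,j)$. At each time every row has an activity with zero reduced cost. Hence $|e_\sigma|\le mY$ on $I$, and in particular $Y>0$.

Put $X=\max_{0\le k\le m+1}|I|^k\|\ell_k\|_I$. For a point $a\in I$, let

$$p(t)=\sum_{k=0}^{m+1}\ell_k(a)\frac{(t-a)^k}{k!}.$$

The second part of (4) gives $|I|^{m+1}\operatorname{osc}_I\ell_{m+1}\le C\rho X$. By downward induction, the first part then gives

$$|I|^k\|\ell_k-p^{(k)}\|_I\le C\rho X\qquad(0\le k\le m+1).$$

Since $|I|^k\|p^{(k)}\|_I\le C\|p\|_I$, we obtain $X\le CY+C\rho X$. For small $\rho_0$, it follows that $\|\ell_0-p\|_I\le C_0\rho Y$ for a constant $C_0$, and that $\|p\|_I\ge Y/2$.

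The set $\{t\in I:|p(t)|<2C_0\rho Y\}$ consists of at most $m+1$ intervals. By the Remez inequality, each has length at most $C\rho^{1/(m+1)}|I|$, so each is $\rho^{1+1/(m+2)}$-fine. On each remaining closed interval $\ell_0$ has a strict sign, so either $j$ or $\sigma(i(j))$ drops out of the set $O$.

We have split $I$ into at most $2m+3$ parts, each with a smaller set $O$ or an improved $\rho$. After at most $\nu+C\log(2n)$ rounds, all parts are final. Each initial interval thus produces at most $(2n)^C$ parts. ∎

The dyadic interval $[i2^{-l},(i+1)2^{-l})\subseteq[0,1)$ has *level* $l$ and *index* $i$. Its *ancestors* are the dyadic intervals containing it, including itself. Fix a power of two $K$. The dyadic intervals of length $K^{-h}$ are the *cells of generation $h$*. The cell $[0,1)$ is the *root*, and every other cell $B$ has a parent cell $B^-$.

For a polynomial $P(t)=b\prod_z(t-z)$ and a dyadic interval $B$, define

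$$\Omega_P(B)=|b|\max_{t\in\overline B}\prod_z\big(|B|^2+|t-z|^2\big)^{1/2},\qquad \Omega_0(B)=0 .$$

This quantity increases with $B$. If $\deg P\le d$, then $\|P\|_B\le\Omega_P(B)\le C^d\|P\|$. The upper bound follows from Jensen's formula on the unit circle about $t$ and Bernstein's growth inequality. If all roots are at distance at least $d|B|$ from $B$, then $\Omega_P(B)\le2\|P\|_B$.

To each triple $\alpha=(\sigma,j,k)$ with $1\le k\le m+1$ we attach a weight $\omega_\alpha$ on cells.

- If $k=m+1$, put $\omega_\alpha(B)=|B|^{m+1}\Omega_{P_{\sigma,j}}(B)$.
- If $k\le m$, call a cell *flat* when $\sup|\ell_k|\le2\inf|\ell_k|$ on it. Subcells of flat cells are flat. Put $\omega_\alpha(B)=0$ if $B$ is not flat. Otherwise put $\omega_\alpha(B)=|B|^k\|\ell_k\|_{B_0}$, where $B_0$ is the largest flat cell containing $B$.

A bar over a function denotes its mean on the cell under discussion.

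**Lemma 3.** Let $0<\eta\le c$ and $K\ge1/\eta$.

(i) For every cell $B$ other than the root and every $(\sigma,j)$,

$$\operatorname{osc}_B\ell_0\le C\sum_k\omega_{\sigma,j,k}(B)+C\int_B|e_\sigma|. \tag{5}$$

(ii) Apart from at most $(d+n)^C/\eta$ cells, all of generation at most $C(d+n)$, every cell satisfies

$$\omega_{\sigma,j,k}(B)\le C\eta\,(\varepsilon+\bar r_j+|\bar e_\sigma|)\qquad\text{for all }\sigma,j,k. \tag{6}$$

**Proof.** Put $\delta=|B|$ and $S=\int_B|e_\sigma|$.

(i) By (4), $\operatorname{osc}_B\ell_k\le\delta\|\ell_{k+1}\|_B+CS$. If $B$ is not flat for $\ell_k$, then $\|\ell_k\|_B\le2\operatorname{osc}_B\ell_k$. Iterating up to the first flat $\ell_k$ with $1\le k\le m$ proves (5).

If there is no such $k$, then $\|\ell_k\|_B\le C\delta^{m+1-k}\|\ell_{m+1}\|_B+CS$ for $1\le k\le m$. Since $\delta$ is small, (4) gives $\|\ell_{m+1}\|_B\le2\|P_{\sigma,j}\|_B+CS$, and (5) follows again.

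(ii) All weights are at most $C^d\delta$, so (6) holds beyond generation $C(d+n)$. Discard the root. In each remaining generation, discard the cells within distance $d\delta$ of a root of a nonzero $P_{\sigma,j}$. Also discard those that contribute more than $\eta$ to one of the integrals in Lemma 2. Altogether at most $(d+n)^C/\eta$ cells are discarded.

On any other cell, $\operatorname{osc}_B\ell_k\le\eta(\|\ell_k\|_B+\varepsilon)$, and so $\|\ell_k\|_B\le2|\bar\ell_k|+\varepsilon$. Integrating (4) and using $\delta\le\eta$, we get

$$\delta\|\ell_{k+1}\|_B\le C\eta\,(\|\ell_k\|_B+|\bar e_\sigma|+\varepsilon).$$

Since $|\bar\ell_0|\le\bar r_j+|\bar e_\sigma|$, induction bounds $\delta^k\|\ell_k\|_B$ by the right side of (6) for $1\le k\le m+1$. By (4), the same bound holds for $\delta^{m+1}\|P_{\sigma,j}\|_B$. Each weight is at most twice one of these quantities. ∎

## 3. A FACTORIZATION THEOREM

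We want to express the gap (2), increased by $\varepsilon$, as a nonnegative combination of a few fixed nonnegative functions of $(g,x)$. Lemma 3 suggests refining only the exceptional cells. Their positions depend on $f$, however, and there are exponentially many possible positions. We shall therefore identify a cell only by the residue of its index. This creates false matches, whose cost must be paid by larger cells. The next lemma excludes the places where that payment would be too small.

Two dyadic intervals of equal level are *congruent*, written $A\equiv B$, if their indices agree modulo $q$. A *filter* is a sequence $R=(R_1,\dots,R_L)$ of subsets of $\mathbb Z/q\mathbb Z$. An interval *fails $R$ at level $i$* if it has an ancestor of level $i$ whose residue is not in $R_i$. It *passes* $R$ if it fails at no level.

**Lemma 4.** For integers $2\le q\le L$ there is a family $\mathcal R(L,q)$ of at most $L^C$ filters with the following property. Let $P\ne0$ have degree at most $L$, and let $B$ have level $l\le L$. Let $\mathcal E$ consist of at most $L$ dyadic intervals $E$ of level at most $l$ with $\Omega_P(E)<\Omega_P(B)/2$. Suppose that an ancestor of $B$ and an ancestor of a member of $\mathcal E$ are congruent only if they are equal. Then some filter in $\mathcal R(L,q)$ is passed by $B$ and by no member of $\mathcal E$.

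**Proof.** *Step 1: estimates.* Let $\tau\in\overline B$ attain the maximum defining $\Omega_P(B)$, and let $B_i$ be the ancestor of $B$ of level $i$. With $\delta_i=2^{-i}$ and sums over the roots of $P$, put

$$\rho_{i,z}(t)=(\delta_i^2+|t-z|^2)^{1/2},\qquad U_i(t)=\sum_z\log\rho_{i,z}(t),\qquad k_i(t)=\sum_z\frac{\delta_i^2}{\rho_{i,z}(t)^2},$$

$$\kappa_i=\frac1L+\sum_z\frac{\delta_i}{\rho_{i,z}(\tau)},\qquad \Phi_a=1+\sum_{i=a}^{l-1}\kappa_i .$$

Both $k_i$ and $\kappa_i$ are nonincreasing in $i$. The inequalities $\frac38k_i\le U_i-U_{i+1}\le k_i$ hold root by root.

For each root, split its contribution to $\Phi_a$ according to whether $\delta_i\ge|\tau-z|$. A term of the first kind is at most $2\delta_i^2/\rho_{i,z}(\tau)^2$. The other terms are dominated by a geometric series and total at most $3\delta_a/\rho_{a,z}(\tau)$. Hence

$$\Phi_a\le2+3\kappa_a+6\big(U_a(\tau)-U_l(\tau)\big).$$

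For $t\in B_a$, the numbers $\rho_{a,z}(t)$ and $\rho_{a,z}(\tau)$ differ by at most $\delta_a$ and by a factor of at most two. Thus $k_a(t)\le2\kappa_a$ and $U_a(t)\ge U_a(\tau)-2\kappa_a$.

If $E\in\mathcal E$ has level $l'$ and $t\in E\subseteq B_a$, then $U_{l'}(t)<U_l(\tau)-\log2$. Combining these estimates gives

$$\sum_{i=a}^{l'-1}k_i(t)\ge\frac{\Phi_a}{6}-\frac52\kappa_a. \tag{7}$$

For $i\ge a$, summing over the intervals $I\subseteq B_a$ of level $i$ gives

$$\sum_I\sup_Ik_i\le4\sum_z\int_{B_a}\frac{\delta_i\,dt}{\delta_i^2+|t-z|^2}\le32\kappa_a. \tag{8}$$

Here each integral is at most $\pi$, and it is at most $4\delta_a^2/|\tau-z|^2$ when $|\tau-z|\ge2\delta_a$.

*Step 2: checkpoints.* Put $a_0=0$, $b_0=1$ and $a_{u+1}=a_u+b_u$. For $u\ge1$, as long as $a_u<l$, let $b_u$ be the largest power of two not exceeding

$$\min\Big\{2b_{u-1},\ \max\Big(1,\frac{\Phi_{a_u}}{60\kappa_{a_u}}\Big)\Big\}.$$

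If $b_u>1$, then $\Phi_{a_{u+1}}\ge59b_u\kappa_{a_u}$. It follows that $b_{u+1}/b_u\in\{\frac12,1,2\}$ in all cases.

A step with $b_u<2b_{u-1}$ satisfies $b_u>\Phi_{a_u}/(120\kappa_{a_u})$. Unless it is the last step, either $\kappa$ halves during it or $\Phi$ is multiplied by at most $239/240$. The nonincreasing product $\kappa\Phi$ lies between $1/L$ and $L^C$, so there are $O(\log L)$ such steps. The doubling steps outnumber them by at most $\log_2(2L)$. Hence there are at most $J=\lceil C\log L\rceil$ steps.

*Step 3: guards.* No member $E$ of $\mathcal E$ contains $B$. Choose $u$ so that the smallest common ancestor of $E$ and $B$ has level in $[a_u,a_{u+1})$, and write $a=a_u$, $b=b_u$. We select an ancestor of $E$, called its *guard*.

If $b=1$, the guard is the sibling of $B_{a+1}$.

If $b>1$, take $t\in E$. There is an integer $s\ge1$ with

$$i:=a+2^sb<l'\qquad\text{and}\qquad k_i(t)\ge4^{-s}\kappa_a .$$

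Otherwise the left side of (7) would be at most $4b\kappa_a+\sum_{s\ge1}2^sb\,4^{-s}\kappa_a=5b\kappa_a$, contrary to $\Phi_a\ge60b\kappa_a$. The guard is the ancestor of $E$ of level $i$. By (8), at most $32\cdot4^s$ guards arise from a given pair $(u,s)$. Since steps at most double, the levels $a_{u+1},\dots,a_{u+s}$ do not exceed $i$. At these levels the ancestors of the guard and of $B$ are distinct, and hence incongruent.

*Step 4: a random filter.* Choose uniformly a sequence of $J$ positive integers that starts with $1$ and has successive ratios in $\{\frac12,1,2\}$. At each level that is a partial sum, retain every residue independently with probability $1/8$. At the other levels retain all residues.

With probability at least $24^{-J}$, the sequence begins with the steps of Step 2 and $B$ passes. Condition on any such sequence and on $B$ passing. A guard of type $(u,s)$ now passes with probability at most $8^{-s}$, and a sibling guard with probability at most $1/8$. These probabilities sum to at most $32J$.

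Failure of a guard is a decreasing event in the remaining independent choices. Such events are positively correlated [Harris (1960)], so all guards fail with probability at least $\exp(-64J)$. The random filter therefore succeeds with probability at least $L^{-C}$.

Success depends only on the filter and on $(B,\mathcal E)$, and there are at most $2^{CL^2}$ such pairs. By the union bound, $L^{C'}$ independent filters serve all admissible pairs with positive probability, for a suitable constant $C'$. ∎

We now describe the setting of the factorization theorem. Let $Q\ge2$ be an integer, and let $K$ be the power of two with $4Q^2\le K<8Q^2$. We use the cells of generations $0,\dots,Q$.

Let $\mathcal X$ be a set and $\mathcal A$ a finite index set. Suppose that every point of $\mathcal X$ assigns to each cell $A$:

- a *label*, from a set of at most $Q$ labels fixed for each generation;
- a list of at most $Q$ nonnegative numbers $\psi(A)$, called *features*.

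The features include *volumes* $v_\alpha(A)$, $\alpha\in\mathcal A$. We require that $v_\alpha(A)$ be at least the sum of $v_\alpha$ over the children of $A$.

Fix a generation and a label. For two functions of the point and of $A$, write $\phi\preceq\phi'$ *on this label* if, whenever $A$ carries the label, $\phi'-\phi$ equals a fixed nonnegative linear combination of the features.

A *cost system* consists of functions $s(A,B)$ on $\mathcal X$, for cells $A,B$ of equal generation, together with numbers $\omega_\alpha(B)\ge0$ and sets of labels $Z_B$. They must satisfy the following conditions.

**(H1)** Before the last generation, $s(A,B)$ is the sum of $s(A',B')$ over the $K$ pairs of children in corresponding positions.

**(H2)** Let $B$ be any cell other than the root. On labels outside $Z_B$, we have $s(\cdot,B)\succeq\sum_\alpha\omega_\alpha(B)v_\alpha$. On labels in $Z_B$, we have $\pm s(\cdot,B)\preceq Q\sum_\alpha\omega_\alpha(B)v_\alpha$.

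**(H3)** At most $Q$ cells have $Z_B\ne\varnothing$, and none of them is of generation $Q$.

**(H4)** For each $\alpha$ there is a family of disjoint cells such that $\omega_\alpha(B)=0$ unless $B$ lies in one of them. Within each of them, $\omega_\alpha(B)=|B|^k\Omega_P(B)$ for a fixed $k\ge1$ and a fixed polynomial $P$ of degree at most $Q$.

**Theorem 1.** Given the labels and features, there are at most $Q^{c'}$ nonnegative functions on $\mathcal X$ whose convex cone contains $s([0,1),[0,1))$ for every cost system. The exponent $c'$ depends only on $|\mathcal A|$.

**Proof.** *Step 1: the functions.* Let $L$ be a sufficiently large fixed power of $Q$. An *attribute* of a cell $A$ is one of the following:

- the label of its ancestor in a given generation;
- the index of its ancestor at a given level, modulo a given integer $q\le L$;
- the first level after a given level at which it fails a given filter in some $\mathcal R(L,q)$, or $\infty$ if there is none.

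There are polynomially many attributes, each with polynomially many values. Let $c_0$ be a sufficiently large constant depending only on $|\mathcal A|$. Our functions are all sums, over the cells of one generation, of the form

$$\sum_A\mathbf 1\{c_0\text{ given attributes of }A\text{ take given values}\}\,\psi(A). \tag{9}$$

Here $\psi(A)$ is either a feature or the difference between $v_\alpha(A)$ and the sum of $v_\alpha$ over the descendants of $A$ in a given generation.

We also use $\preceq$ for the order defined by the cone of the functions (9). An inequality on labels may be multiplied by any indicator depending on boundedly many attributes and summed over $A$. The result is an inequality in this order.

*Step 2: matching cells.* Fix a cost system. Let $\mathcal B$ be the tree that contains the root and, recursively, each child $B$ of a member for which $Z_B\ne\varnothing$. Let $\mathcal B^+$ consist of these cells and their children.

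At each level, form the nonzero index differences between ancestors of members of $\mathcal B^+$. The product of all these differences has only polynomially many prime factors. We can therefore choose a prime $q\le L$ for which distinct such ancestors are incongruent.

Call the root and the cells of the families in (H4) *marked*. Every cell has at most $|\mathcal A|+1$ marked ancestors.

For an unmarked $B\in\mathcal B$, let $B_0$ be its smallest marked ancestor. For each $\alpha$ with $\omega_\alpha(B)>0$, one formula $|E|^k\Omega_P(E)$ gives $\omega_\alpha(E)$ for all cells $E\subseteq B_0$. Apply Lemma 4 to each of these polynomials, taking for $\mathcal E$ all eligible members of $\mathcal B^+$. Intersect the filters and delete the conditions at levels up to that of $B_0$. Call the result $R^B$.

The cell $B$ passes $R^B$. The deleted conditions hold for every subcell of $B_0$. Hence, for each of the polynomials just used,

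$$\Omega_P(E)\ge\tfrac12\Omega_P(B)\quad\text{if }E\in\mathcal B^+,\ E\subseteq B_0,\ |E|\ge|B|,\text{ and }E\text{ passes }R^B. \tag{10}$$

We define indicators $\lambda(A,B)$ and $\iota(A,B)$ recursively. For the pair of roots, $\lambda=1$. For other pairs, put

$$\iota(A,B)=\lambda(A^-,B^-)\,\mathbf 1\{A\text{ and }B\text{ have the same position in their parents}\},$$

and let $\zeta(A,B)$ indicate that the label of $A$ is in $Z_B$. If $B\notin\mathcal B$, put $\lambda=0$. Otherwise put

$$\lambda(A,B)=\begin{cases}\zeta\,\iota,&B\text{ marked},\\ \zeta\,\lambda(A_0,B_0)\,\mathbf 1\{A\equiv B\text{ and }A\text{ passes }R^B\},&B\text{ unmarked},\end{cases}$$

where $A_0$ is the ancestor of $A$ in the generation of $B_0$.

The number of marked ancestors is bounded, so each of these indicators depends on boundedly many attributes. By induction, $\lambda=1$ implies $A\equiv B$. Consequently,

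$$\iota(A,B)=1\ \Longrightarrow\ \text{the ancestors of }A,B\text{ are congruent at all levels from that of }B^-\text{ to that of }B. \tag{11}$$

Write $\iota-\lambda=\mathsf{stop}+\mathsf{drop}-\mathsf{new}$, where

$$\mathsf{stop}=\iota(1-\zeta),\qquad\mathsf{drop}=\iota\zeta(1-\lambda),\qquad\mathsf{new}=\lambda(1-\iota).$$

By (H1), the sum of $\lambda s$ over one generation equals the sum of $\iota s$ over the next. By (H3), $\lambda=0$ in the last generation. Telescoping and applying (H2), we obtain

$$s([0,1),[0,1))=\sum_{A,B}(\iota-\lambda)\,s(A,B)\succeq\mathcal S-Q\mathcal F, \tag{12}$$

where the sums run over generations $1,\dots,Q$ and

$$\mathcal S=\sum_{A,B,\alpha}\mathsf{stop}\cdot\omega_\alpha(B)v_\alpha(A),\qquad\mathcal F=\sum_{A,B,\alpha}(\mathsf{drop}+\mathsf{new})\,\omega_\alpha(B)v_\alpha(A).$$

Both $\mathcal S$ and $\mathcal F$ lie in the cone. It remains to show that $Q\mathcal F\preceq\mathcal S$.

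*Step 3: a counting identity.* Only unmarked cells $B\in\mathcal B$ contribute to $\mathcal F$. Fix one. Let $\mathcal H$ consist of the cells $E\subsetneq B_0$ in $\mathcal B^+$ that are larger than $B$ and satisfy $\omega_\alpha(E)\ge\frac K2\omega_\alpha(B)$ for all $\alpha$.

Let $A$ range over the generation of $B$. A subscript $E$ on an indicator means that it is evaluated at the pair formed by $E$ and the ancestor of $A$ in the generation of $E$.

We split $(\mathsf{drop}+\mathsf{new})(A,B)$ into indicators $\chi$ of disjoint events and attach a set of cells $\mathcal T_\chi$ to each. On every one of these events, $\lambda_{B_0}=1$ and $A\equiv B$.

*Case 1.* $\chi=\mathsf{new}(A,B)$. Put $R=R^B$. Let $\mathcal T_\chi$ consist of the cells $E\subsetneq B_0$ in $\mathcal B^+$ that are larger than $B$ and pass $R$.

*Case 2.* $\chi$ indicates that $\mathsf{drop}(A,B)=1$ and that $A$ first fails $R^B$ at a given level $i$. The ancestors of $A$ and $B$ at level $i$ are then incongruent. By (11), we need only consider $i$ strictly between the levels of $B_0$ and $B^-$. In particular, $B^-$ is unmarked. Let $E^*$ be the largest cell of level at least $i$ that contains $B$. Then $B^-\subseteq E^*\subsetneq B_0$, and $\iota_{E^*}=0$ on the event, by (11). Put $R=R^{B^-}$. Define $\mathcal T_\chi$ as in Case 1, but omit $E^*$ and its descendants.

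In both cases $A^-$ passes $R$ when $\chi=1$. Also $\mathcal T_\chi\subseteq\mathcal H$, by (10), (H4) and the monotonicity of $\Omega_P$.

The set $\mathcal T_\chi\cup\{B_0\}$ is a tree, and $\lambda_E$ is the sum of $\iota$ over the children of $E$. Therefore

$$\sum_{E\in\mathcal T_\chi}(\iota_E-\lambda_E)=\lambda_{B_0}-\sum_{E\notin\mathcal T_\chi,\ E^-\in\mathcal T_\chi\cup\{B_0\}}\iota_E .$$

We claim that the last sum vanishes when $\chi=1$. Suppose that it contains a term $\iota_E=1$, so that $E\in\mathcal B^+$.

If $|E|=|B|$, then $E\equiv A\equiv B$, and hence $E=B$. This is impossible in Case 1 because $\iota_B=0$, and in Case 2 because $B^-$ was omitted.

If $|E|>|B|$, then $E\ne E^*$, so $E$ fails $R$ although $E^-$ passes. By (11), $A^-$ also fails $R$, which is a contradiction.

The claim gives

$$\chi=\chi\sum_{E\in\mathcal T_\chi}(\mathsf{stop}_E+\mathsf{drop}_E-\mathsf{new}_E). \tag{13}$$

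*Step 4: paying for false matches.* Put $o_E=\mathsf{stop}_E+\mathsf{drop}_E$. By (13),

$$\sum_{E\in\mathcal H}o_E-\sum_\chi\chi=\Big(1-\sum_\chi\chi\Big)\sum_{E\in\mathcal H}o_E+\sum_\chi\chi\Big(\sum_{E\in\mathcal H\setminus\mathcal T_\chi}o_E+\sum_{E\in\mathcal T_\chi}\mathsf{new}_E\Big).$$

The right side is a sum of indicators, each depending on boundedly many attributes.

Multiply by $\omega_\alpha(B)v_\alpha(A)$ and sum over $A$ and $\alpha$. In the term containing $o_E$ on the left, group the cells $A$ by their ancestor in the generation of $E$. The difference functions in (9) allow us to replace the total volume of each group by the volume of that ancestor. Since $\omega_\alpha(B)\le\frac2K\omega_\alpha(E)$, this yields

$$\sum_{A,\alpha}(\mathsf{drop}+\mathsf{new})(A,B)\,\omega_\alpha(B)v_\alpha(A)\preceq\frac2K(\mathcal S+\mathcal F).$$

Summing over at most $Q$ cells $B$ gives $\mathcal F\preceq(\mathcal S+\mathcal F)/(2Q)$. Hence $Q\mathcal F\preceq(2Q-1)\mathcal F\preceq\mathcal S$, and (12) proves the theorem. ∎

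## 4. SMALL LINEAR PROGRAMS FOR (CP)

Let $\mathcal X$ be the set of pairs $(g,x)$ in which $g$ satisfies Assumptions 1 and 2 and $x$ satisfies (1). No bound is placed on the number of switches of $x$.

**Lemma 5.** There are at most $(d+n)^C$ nonnegative functions on $\mathcal X$ whose convex cone contains $\varepsilon+\int_0^1r^{\mathrm T}x$ for every $f$ satisfying Assumption 2.

**Proof.** We apply Theorem 1, with $Q$ a sufficiently large fixed power of $d+n$ and with the weights of Section 2. These weights satisfy (H4), and their number depends only on $m$ and $\nu$. For cells $A=[a,a+\delta)$ and $B=[b,b+\delta)$, put

$$s(A,B)=\varepsilon\delta+\int_0^\delta r(b+t)^{\mathrm T}x(a+t)\,dt .$$

This satisfies (H1). From now on, primal functions on $A$ and dual functions on $B$ are translated to $[0,\delta]$.

*Labels.* Put $v_j=\int_0^\delta(x_j+\varepsilon)$, and let $\mu_j$ be the power of two with $v_j\le\mu_j<2v_j$. Let $\sigma(A)$ select in each row an activity with largest $v_j$. The label of $A$ is $(\sigma(A),\mu_1,\dots,\mu_\nu)$. There are at most $(Cn)^\nu$ labels in each generation. We have $\mu_j\le C\delta$ for all $j$, and $\mu_j\ge\delta/\nu$ for the selected activities.

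*Volumes.* For $\alpha=(\sigma,j,k)$, put

$$v_\alpha=\min(v_j,v_{\sigma(1)},\dots,v_{\sigma(m)}),\qquad\mu_\alpha=\min(\mu_j,\mu_{\sigma(1)},\dots,\mu_{\sigma(m)}).$$

Being a minimum of additive functions of the cell, $v_\alpha$ is superadditive, as required.

*Features.* Choose an Auerbach basis $\varphi_1,\dots,\varphi_D$ of $\mathcal U$ for the supremum norm on $[0,\delta]$. Thus the basis functions and the coordinate functionals all have norm one. For $\sigma=\sigma(A)$, equation (1) gives

$$y'=g'-G_\sigma^{\mathrm T}y+H_\sigma x .$$

Let $y^0$ solve this equation without its last term, with $y^0(0)=y(0)$. Expand $y_i^0-\bar y_i=\sum_k\theta_{ik}\varphi_k$. By Markov's inequality, $|\theta_{ik}|\le C_0d^2\delta$ for a constant $C_0$. The features are

$$1,\qquad\int x_j,\qquad\mu_j\pm\int\varphi_kx_j,\qquad C_0d^2\delta\pm\theta_{ik},$$

together with $v$, $\mu-v$ and $v-\mu/2$ for each pair $(v,\mu)=(v_j,\mu_j)$ or $(v_\alpha,\mu_\alpha)$. None of these objects depends on $f$.

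*A local identity.* Fix a cell $B$ other than the root and a label with policy $\sigma$. Put $S=\int|e_\sigma|$ and $\ell=r-\beta^{\mathrm T}e_\sigma$. Let $h$ solve

$$h'=G_\sigma h-e_\sigma,\qquad h(\delta)=0 .$$

Then $\|h\|\le CS$. Integrating the derivative of $h^{\mathrm T}(y-y^0)$ gives $\int e_\sigma^{\mathrm T}(y-y^0)=\int h^{\mathrm T}H_\sigma x$. Since $r^{\mathrm T}x=e_\sigma^{\mathrm T}y+\ell^{\mathrm T}x$ and $\delta\bar y=\beta\int x$, it follows that

$$s(A,B)=\varepsilon\delta+\bar r^{\mathrm T}\!\int x+\int e_\sigma^{\mathrm T}(y^0-\bar y)+\int(\ell+H_\sigma^{\mathrm T}h-\bar\ell)^{\mathrm T}x. \tag{14}$$

By (3), $(W-h)'=G_\sigma(W-h)-\Pi_\sigma^{\mathrm T}f$, and $\ell+H_\sigma^{\mathrm T}h$ is a polynomial minus $H_\sigma^{\mathrm T}(W-h)$. Its components therefore lie in $\mathcal U$, however often the dual solution switches on $B$.

*Estimates.* The numbers

$$\Theta=\sum_j(\bar r_j+\varepsilon)\mu_j,\qquad\Lambda=\sum_\alpha\omega_\alpha(B)\mu_\alpha$$

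are constant on the label. The bounds on the $\mu_j$ give $S\le\nu\Theta$ and, for the policy $\sigma$ of the label, $\mu_j\le C\mu_{\sigma,j,k}$.

We have $0\preceq\int x_j\preceq\mu_j$ and $\int x_j\succeq\mu_j/2-\varepsilon\delta$. Apply the last inequality to a small constant fraction of $\bar r^{\mathrm T}\int x$, and recall that $\bar r_j\le C$. This gives

$$c\Theta\preceq\varepsilon\delta+\bar r^{\mathrm T}\!\int x\preceq C\Theta .$$

Now expand the last two terms of (14) in the basis $\varphi_k$. In the order $\preceq$, the first lies between $\pm CDd^2\delta S$. By (5), the second lies between $\pm CD(\Lambda+\delta S)$. Since $\delta\le1/K$, the terms containing $S$ are absorbed by $c\Theta/2$ when $Q$ is large enough. Hence, for constants $c_1$ and $C_1$,

$$c_1\Theta-C_1d\Lambda\preceq s(\cdot,B)\preceq C_1(\Theta+d\Lambda).$$

Let $Z_B$ be the set of labels with $c_1\Theta<(C_1d+1)\Lambda$. Outside $Z_B$ we have $s\succeq\Lambda$, and on $Z_B$ we have $\pm s\preceq Cd\Lambda$. Since $\Lambda/2\preceq\sum_\alpha\omega_\alpha(B)v_\alpha\preceq\Lambda$, condition (H2) holds.

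Finally, (6) implies $\Lambda\le C\eta\Theta$ for every label. With $\eta=c/d$ and $c$ small, this forces $Z_B=\varnothing$. Thus Lemma 3(ii), whose bounds do not depend on $K$, gives (H3). ∎

We can now state the main result for the original problem. Let $\mathcal P_{N,d}$ be the space of functions that are polynomials of degree at most $d$ on each of $N$ equal subintervals of $[0,T]$. The *moment vector* of $x$ is the linear functional $\xi_x(f)=\int_0^Tf^{\mathrm T}x$ on $\mathcal P_{N,d}^\nu$.

**Theorem 2.** Fix $T$, $M$ and matrices $\beta,\gamma$ of Leontief type. There is a constant $C$ such that, for all $N,d,n\ge1$, there is a linear program

$$(LP):\quad\text{maximize }\xi(f)\quad\text{subject to }\ \mathbf A\begin{pmatrix}\xi\\z\end{pmatrix}=\mathbf b(g),\quad z\ge0,$$

with at most $N(d+n)^C$ variables and equations. Neither the real matrix $\mathbf A$ nor the affine map $\mathbf b$ depends on the data. For every $g\in\mathcal P_{N,d}^m$ with $1/M\le g_i\le M$, the following statements hold.

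(i) If $x$ is feasible for $(CP)$, then $(\xi_x,z)$ is feasible for $(LP)$ for some $z$.

(ii) For every $f\in\mathcal P_{N,d}^\nu$,

$$0\le V(LP)-V(CP)\le2^{-n}\|f\| .$$

(iii) If $(\xi,z)$ is feasible for $(LP)$, then some feasible solution $x$ of $(CP)$ satisfies $|\xi(f)-\xi_x(f)|\le2^{-n}\|f\|$ for all $f\in\mathcal P_{N,d}^\nu$ simultaneously.

**Proof.** Normalize as in Section 2, and rescale each of the $N$ subintervals to $[0,1]$. On the subinterval $[t_0,t_1]$, the functions $x$ and $r$ belong to a problem with matrix $\gamma/N$ and polynomial data

$$g+\gamma\int_0^{t_0}x,\qquad f+\gamma^{\mathrm T}W(t_1).$$

The first lies between $1$ and $C$, and the second has norm at most $C\|f\|$. Lemma 5 therefore applies, after scaling the objective, with constants independent of $N$.

Increase $n$ by a constant, add the resulting identities, and use (2). We obtain a vector $z(g,x)\ge0$ with at most $N(d+n)^C$ entries such that, for every $f$,

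$$2^{-n}\|f\|+\int g^{\mathrm T}w-\xi_x(f)=\pi(f)^{\mathrm T}z(g,x),\qquad\pi(f)\ge0. \tag{15}$$

Let $\mathcal L$ be the affine hull of all triples $(g,\xi_x,z(g,x))$. Take as the equations of $(LP)$ an independent system expressing $(g,\xi,z)\in\mathcal L$. This gives the size bound, statement (i), and the first inequality of (ii).

For fixed $f$, both sides of (15) are affine in the triple, because $w$ does not depend on $g$. Thus (15) holds throughout $\mathcal L$. By Lemma 1, every feasible point of $(LP)$ satisfies

$$\xi(f)\le V(CP)+2^{-n}\|f\|\qquad\text{for all }f,$$

which proves (ii).

The feasible set of $(CP)$ is convex and weak-star compact. Its moment vectors therefore form a compact convex set with support function $f\mapsto V(CP)$. Statement (iii) now follows from the last inequality by separation. ∎

**Theorem 3.** Fix $T$, $M$ and matrices of Leontief type, and consider data satisfying Assumption 1. In each case below there is a linear program whose constraint matrix is independent of $f$ and $g$, and whose objective and right-hand side are affine in their values at fixed points.

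(i) Suppose that the data are holomorphic and bounded by $M$ on a fixed complex neighborhood of $[0,T]$. For $n\ge2$, the program uses $O(n)$ sample points, has $n^{O(1)}$ variables and equations, and satisfies $|V(LP)-V(CP)|\le2^{-n}$.

(ii) Suppose that the data have $C^k$ norm at most $M$, for a fixed $k\ge1$. For large $N$, the program uses $O(N)$ sample points, has $N(\log N)^{O(1)}$ variables and equations, and satisfies $|V(LP)-V(CP)|=O(N^{-k})$.

**Proof.** Feasible solutions are uniformly bounded, so $V(CP)$ is Lipschitz in $f$ in the supremum norm. By Lemma 1 it is also Lipschitz in $g$.

In case (i), Chebyshev interpolation of degree $O(n)$ approximates the data to within $c2^{-n}$. In case (ii), interpolation of degree $k$ on each of $N$ subintervals has error $O(N^{-k})$. Apply Theorem 2 to the interpolants, with $2M$ in place of $M$. Use the accuracy parameter $n+O(1)$ in the first case and $\lceil k\log_2N\rceil$ in the second. ∎

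The following example shows that no choice of fixed trial functions achieves Theorem 3(i), or any order of convergence above two.

**Example 1.** Consider $(SP)$ with $\beta=T=1$, $\gamma\ge0$, $g=1$ and $f(t)=\tau-t$, where $0\le\tau\le1$. Suppose that a linear space contains, for every $\tau$, a feasible solution within $\varepsilon$ of optimality. Then its dimension is at least $c\varepsilon^{-1/2}$ for small $\varepsilon$.

Indeed, $x_\tau(t)=\exp(\gamma t)\mathbf 1_{t<\tau}$ is optimal. For an $\varepsilon$-optimal $x$, put $u=x-y\mathbf 1_{t<\tau}$. By (2), $\int|t-\tau||u|\le\varepsilon$. Since $u$ is bounded, $\int|u|\le C\sqrt\varepsilon$, and Gronwall's inequality gives $\int|x-x_\tau|\le C\sqrt\varepsilon$.

For $1\le i<N$, define

$$\phi_i(x)=N\Big(\int_{(i-1)/N}^{i/N}-\int_{i/N}^{(i+1)/N}\Big)\exp(-\gamma t)\,x(t)\,dt .$$

The matrix $(\phi_i(x_{k/N}))$ is the identity. Replacing each $x_{k/N}$ by its approximation changes each column by at most $2CN\sqrt\varepsilon$ in the sum norm. If this number is less than one, the $N-1$ approximations are linearly independent.

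**Remarks:**

(1) Theorem 2 approximates the whole set of moment vectors. One may therefore add integral constraints with coefficients in $\mathcal P_{N,d}$, or couple several models by such constraints, although the dual recurrence then no longer solves the problem. The finite program remains a relaxation. By (iii), each of its solutions corresponds to an actual trajectory that meets the added constraints to within $2^{-n}$ times the norms of their coefficients.

(2) The results concern the size of formulations. The exponents are large and grow with the dimensions of the model. We do not bound the cost of constructing $\mathbf A$, and we claim no practical speedup over the recurrence method.

(3) Activities that occupy several resources are not covered. The proof uses a dual solution that is independent of $g$, and this property can fail for such activities.
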